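# Local consistency of stability tuning for presence-only data via a finite-range argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classification stability is a criterion for tuning classifiers on presence-only data. Wang and Fang (2013) showed that its estimate has local maximizers consistent for the optimal tuning parameter, using Bernstein's inequality together with conditions on convergence rates and data splitting. In this article, we prove their theorem in a few lines and without any probabilistic estimate. The estimated stability takes finitely many values, so every nonempty open set contains a local maximizer. The proof needs none of the original hypotheses, gives sure convergence at any prescribed rate, and allows vector tuning parameters and any number of splits. An example shows that the original hypotheses cannot yield strict local maximizers. As a complement, the strict comparison between the optimal parameter and its competitors is derived from Chebyshev's inequality under an explicit separation condition.

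**Key words:** Cross validation, Local maximizer, Positive and unlabeled data, Stability, Tuning

## 1 Introduction

In a presence-only study, all labeled observations belong to one class, and the other class is seen only within an unlabeled background sample (Ward et al., 2009). A validation set therefore does not reveal the misclassification rate, which makes tuning difficult. Wang and Fang (2013) addressed this by training a classifier twice, on disjoint parts of the background sample, and correlating the two sets of predictions on a third part. Their main theorem states that this criterion has local maximizers whose ratio to the optimal tuning parameter tends to one in probability.

Several related selection criteria have been studied. Yang (2006, 2007) gave conditions on the splitting ratio under which cross validation identifies the better of two procedures; Wang (2010) selected the number of clusters by clustering stability; Sun, Wang and Fang (2013) tuned penalized regression by variable selection stability; and Sun, Qiao and Cheng (2016) used classification instability to tune nearest neighbor rules.

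The only earlier proof of the local consistency theorem that we know of is the original one. It conditions on the training data, approximates the mean of a difference of sample correlations, applies Bernstein's inequality, and takes a union bound over the splits. In this way the criterion at the center of an interval is compared with its values at the endpoints, and a local maximizer is inferred in between. This last device is classical in likelihood theory (Cramér, 1946).

Our contribution is to show that the comparison can be omitted. Because the criterion is discontinuous, the last step of the original proof needs a reason why a maximum is attained. The reason is that the criterion has finite range. But then a maximum is also attained on the *open* interval, where there are no endpoints to exclude. This property of finite-valued functions is elementary, and we claim only its application here. It proves the whole theorem, and it shows that the conclusion is not special to the optimal parameter. We therefore add a separate short result that does single out the optimal parameter.

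Section 2 recalls the criterion and the original theorem. Section 3 states our results, and Section 4 examines the hypotheses through two examples. A summary is given in Section 5, and the two theorems are proved in the Appendix.

## 2 Presence-only data and classification stability

The data consist of $n_l$ presence observations and $n_u=n-n_l$ background observations. For each $\lambda$ in a set $\Lambda\subset(0,\infty)^q$, a learning algorithm $\phi_\lambda$ turns a training sample into a classifier with values in $\{-1,1\}$. Ratios of tuning parameters are taken coordinatewise. Given a training size $m$, put $N=n_u-2m\ge 2$. Wang and Fang (2013) estimate the stability of $\phi_\lambda$ as follows.

**Algorithm 1:**

*Step 1.* Randomly divide the background sample into parts of sizes $m$, $m$ and $N$.

*Step 2.* Train $\hat\phi^I_\lambda$ on the presence sample and the first part, and $\hat\phi^{II}_\lambda$ on the presence sample and the second part.

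*Step 3.* Let $\mathbf u^b(\lambda),\mathbf v^b(\lambda)\in\{-1,1\}^N$ be their predictions on the third part, where $b$ indexes the split. Let $\hat s^{*b}(\phi_\lambda;m)$ be the sample correlation of these vectors, taken to be $0$ if either is constant.

*Step 4.* Carry out Steps 1–3 for $b=1,\ldots,B$, and set
$$\hat s(\phi_\lambda;m)=B^{-1}\sum_{b=1}^B\hat s^{*b}(\phi_\lambda;m).$$

We abbreviate these quantities to $\hat s^{*b}_m(\lambda)$ and $\hat s_m(\lambda)$. As usual, $\hat\lambda$ is a *local maximizer* if $\hat s_m(\hat\lambda)\ge\hat s_m(\lambda)$ for all $\lambda\in\Lambda$ in some neighborhood of $\hat\lambda$. This is also the notion delivered by the endpoint comparison in the original proof.

To state the original hypotheses, let
$$\rho_m(\lambda)=\operatorname{corr}\big(\hat\phi^I_\lambda(\mathbf X),\hat\phi^{II}_\lambda(\mathbf X)\big)$$
be the correlation over a new background observation $\mathbf X$, given the training data. It is set to $0$ if either variance vanishes. The stability is $s(\phi_\lambda;m)=E\rho_m(\lambda)$. Wang and Fang define it with two independent training samples, and use the pair from Algorithm 1 in their proof. The distinction affects neither Theorem 1 nor Section 4.

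**Definition 1** *(Optimal $\lambda$; Wang and Fang, 2013, Definition 2) A sequence $\lambda_{m,o}$ is optimal if to each $\epsilon>0$ there corresponds $a_\epsilon>0$ with the following property. Whenever $\lambda_m/\lambda_{m,o}$ converges to a finite limit $a\ne1$,*
$$P\left(\frac{\rho_m(\lambda_m)}{\rho_m(\lambda_{m,o})}\le1-a_\epsilon\right)\ge1-\epsilon\quad\text{for all large }m.\tag{1}$$

**Assumption 1.** The stability of $\phi_\lambda$ tends to $1$ in probability at an exact rate $r_{m,\lambda}$, which is positive and non-increasing in $m$.

An exact rate means that the distance from $1$ is of order $r_{m,\lambda}$ and of no smaller order (Yang, 2006, 2007). Theorem 1 of Wang and Fang (2013) supposes that an optimal sequence exists, that Assumption 1 holds, and that
$$m\to\infty,\qquad (n-2m)\min_{\lambda_m/\lambda_{m,o}\to a\ne1}r^2_{m,\lambda_m}\to\infty.\tag{2}$$
It concludes that there are local maximizers $\hat\lambda_m$ of $\hat s_m$ with
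$$\hat\lambda_m/\lambda_{m,o}\to1\quad\text{in probability}.\tag{3}$$

## 3 Local consistency

### 3.1 Existence of consistent local maximizers

The following statement contains the theorem of Wang and Fang.

**Theorem 1** *Let $\lambda_{m,o}\in\Lambda$ and $\eta_m>0$ be arbitrary sequences, and let $n_l$, $n_u$ and $B$ depend on $m$ in any way. For every realization of the data and the splits, $\hat s_m$ has a local maximizer $\hat\lambda_m$ such that*
$$\|\hat\lambda_m/\lambda_{m,o}-1\|_\infty<\eta_m\quad\text{and}\quad\hat s_m(\hat\lambda_m)\ge\hat s_m(\lambda_{m,o}).\tag{4}$$
*In particular, the choice $\eta_m=1/m$ gives (3).*

For scalar $\lambda$, the original proof ends by placing a local maximizer in $(\lambda_{m,o}-1/m,\lambda_{m,o}+1/m)$ with probability tending to one. Taking $\eta_m=1/(m\lambda_{m,o})$ places one in the same interval for every sample. Theorem 1 also applies directly to the pair $\lambda=(C_1,C_2)$ used in the classifiers of Wang and Fang.

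### 3.2 Strict comparison with competitors

This subsection is not needed for Theorem 1. It gives a condition under which the criterion falls strictly on both sides of $\hat\lambda_m$. Let $\Lambda=(0,\infty)$. Suppose that the background observations are i.i.d. and independent of the presence sample, and that the splits are drawn independently of the data. For $a>0$, put
$$\Delta_m(a)=\rho_m(\lambda_{m,o})-\rho_m(a\lambda_{m,o}),$$
and let $\sigma_m(a)$ be the smallest standard deviation, over $\mathbf X$, of the four classifiers involved.

**Assumption 2.** For each fixed positive $a\neq1$, $G_m(a)=\sigma_m(a)\sqrt N\,\Delta_m(a)\to\infty$ in probability.

The original proof invokes its hypotheses to obtain a positive gap with $N\Delta_m^2\to\infty$. It also treats the standardized predictions as bounded, which amounts to keeping $\sigma_m$ away from zero. These two properties together imply Assumption 2.

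**Theorem 2** *Suppose that $B$ is fixed and Assumption 2 holds. Then, for each fixed positive $a\ne1$,*
$$P\big(\hat s_m(\lambda_{m,o})>\hat s_m(a\lambda_{m,o})\big)\to1.\tag{5}$$
*Moreover, there is a sequence $\eta_m\to0$ for which the local maximizers in Theorem 1 satisfy*
$$P\Big(\hat s_m(\hat\lambda_m)>\max_\pm\hat s_m\big((1\pm\eta_m)\lambda_{m,o}\big)\Big)\to1.\tag{6}$$

By (5), a search over a fixed finite set of multiples of $\lambda_{m,o}$, including $\lambda_{m,o}$ itself, returns $\lambda_{m,o}$ with probability tending to one.

## 4 Examples

This section shows that the original hypotheses cannot support a strict version of (3), and that Assumption 2 can hold when all candidates are asymptotically stable. Throughout, $\Lambda=(0,\infty)$.

Assumption 1 can be read along sequences $\lambda_m$ or for each fixed $\lambda$. The first reading is incompatible with Definition 1. Indeed, $1-\rho_m\ge0$, so by Markov's inequality a stability tending to $1$ forces $\rho_m\to1$ in probability. Hence $\rho_m(2\lambda_{m,o})/\rho_m(\lambda_{m,o})\to1$ in probability, contradicting (1) with $\epsilon=1/2$. Under the second reading the hypotheses can all hold, as Example 1 shows. Theorem 1 is valid under either reading.

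Both examples use the following construction, with $m\ge2$, $n_l=1$ and $n_u=m^3$. The background observations are i.i.d. uniform on $(0,1)$. Choose $\delta_m\in(0,1/2]$ and $h_m(\lambda)\in(0,1]$. If $Z$ is the first background point in its training sample, the algorithm predicts $1$ exactly on
$$\big(\delta_mh_m(\lambda)Z,\ \delta_mh_m(\lambda)Z+\delta_m\big)\subset(0,2\delta_m).$$
The two fitted intervals overlap in length $\delta_m(1-h_m(\lambda)D)$, where $D=|Z^I-Z^{II}|$. Therefore
$$\rho_m(\lambda)=1-\frac{h_m(\lambda)D}{1-\delta_m},\qquad ED=\frac13,\qquad P(D\le t)\le2t\quad(t\ge0).\tag{7}$$

**Example 1.** Take $\delta_m=m^{-4}$ and $\lambda_{m,o}=1/m$. Set $h_m(\lambda)=1/m$ if $\lambda=1/m$ or $\lambda\ge m^{-1/2}$, and $h_m(\lambda)=1$ otherwise.

For fixed $\lambda$, eventually $h_m(\lambda)=1/m$. By (7), Assumption 1 holds with $r_{m,\lambda}=1/m$, and so does (2). If $m\lambda_m$ has a finite limit $a\ne1$, then eventually $h_m(\lambda_m)=1$, and the ratio in (1) converges in distribution to $1-D$. Thus Definition 1 holds with $a_\epsilon=\epsilon/4$.

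However, with probability at least $1-2n_u\delta_m=1-2/m$, no background observation lies in $(0,2\delta_m)$. All validation predictions then equal $-1$, and $\hat s_m(\lambda)=0$ for every $\lambda$. The original hypotheses therefore imply neither the existence of a strict local maximizer nor (5) or (6). The non-strict notion of Section 2 is needed for the original theorem to be true under this reading.

**Example 2.** Take $\delta_m=1/2$, $\lambda_{m,o}=1$ and $h_m(\lambda)=(1+\min\{1,|\lambda-1|\})/m$. By (7), the stability tends to $1$ at exact rate $1/m$ along every sequence of tuning parameters. Here $\sigma_m(a)=1$ and $\Delta_m(a)=2\min\{1,|a-1|\}D/m$. Since $\sqrt N/m\to\infty$, Assumption 2 holds. Theorem 2 thus covers candidates that converge at the same rate and differ only in the constant, a case that (1) excludes.

## 5 Summary

The local consistency theorem of Wang and Fang (2013) follows from the fact that the estimated stability has finite range. No concentration inequality, convergence rate or splitting condition is required. Probability is needed only for the further claim that the optimal parameter strictly outscores its competitors, and under Assumption 2 a second moment bound suffices. Like the original theorem, our results make no claim about the global maximizer over a continuum of tuning parameters.

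## Appendix: technical proofs

**Proof of Theorem 1:** Fix the data and the splits. The value $\hat s_m(\lambda)$ is determined by the $2BN$ signs in $\mathbf u^b(\lambda),\mathbf v^b(\lambda)$, $b=1,\ldots,B$, so $\hat s_m$ takes at most $2^{2BN}$ values. It therefore attains its maximum over the set
$$U_m=\{\lambda\in\Lambda:\|\lambda/\lambda_{m,o}-1\|_\infty<\eta_m\},$$
which contains $\lambda_{m,o}$, at some point $\hat\lambda_m\in U_m$. This gives (4). Since $U_m$ is open in $\Lambda$, it is a neighborhood of $\hat\lambda_m$, so $\hat\lambda_m$ is a local maximizer. With $\eta_m=1/m$, the event $\{\|\hat\lambda_m/\lambda_{m,o}-1\|_\infty>\epsilon\}$ is empty once $m\ge1/\epsilon$, which gives (3). $\square$

*Remark.* Because the last event is empty, (3) holds however ties are broken. A measurable choice, which the original proof does not discuss, is also available when $\Lambda$ is Borel, $\hat s_m$ is jointly measurable in $(\omega,\lambda)$, and the probability space $(\Omega,\mathcal F,P)$ is complete. On such a space, any set in $\mathcal F\otimes\mathcal B(\mathbf R^q)$ has a measurable projection on $\Omega$ and a measurable selection over that projection (Castaing and Valadier, 1977, Theorems III.22 and III.23). The first fact makes $\max_{U_m}\hat s_m$ measurable, and the second selects a point attaining it.

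**Proof of Theorem 2:** First consider two fixed classifiers with correlation $\rho$ and standard deviations at least $\sigma\in(0,1]$. Let $\hat\rho$ be their sample correlation on $N$ independent background observations. Their standardized predictions $\xi$ and $\zeta$ are bounded in absolute value by $2/\sigma$. Hence $W=(\xi,\zeta,\xi^2,\zeta^2,\xi\zeta)$ has mean $(0,0,1,1,\rho)$, and each coordinate has second moment at most $4/\sigma^2$. The function
$$F(w)=\frac{w_5-w_1w_2}{\sqrt{(w_3-w_1^2)(w_4-w_2^2)}}$$
is smooth on the box $Q=[-\frac14,\frac14]^2\times[\frac34,\frac54]^2\times[-\frac54,\frac54]$. It therefore has an absolute Lipschitz constant $L\ge4$ there in the maximum norm.

Let $\bar W$ be the sample mean of $W$, and let $0<t\le1$. If $\|\bar W-EW\|_\infty<t/L$, then $\bar W\in Q$, both sample variances are positive, and $|\hat\rho-\rho|=|F(\bar W)-F(EW)|<t$. Chebyshev's inequality for the five coordinates gives
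$$P(|\hat\rho-\rho|\ge t)\le\frac{20L^2}{N\sigma^2t^2}.\tag{8}$$

Now fix $a$ and $M>0$, and condition on the training data of the $b$-th split. On the event $G_m(a)>M$ for that split, apply (8) at $\lambda_{m,o}$ and at $a\lambda_{m,o}$ with $t=\Delta_m(a)/2\in(0,1]$. Taking expectations yields
$$P\big(\hat s^{*b}_m(\lambda_{m,o})\le\hat s^{*b}_m(a\lambda_{m,o})\big)\le P(G_m(a)\le M)+\frac{160L^2}{M^2}.$$
Letting $m\to\infty$ and then $M\to\infty$ shows that the left side tends to zero. A union bound over the $B$ splits proves (5).

Finally, choose $m_2<m_3<\cdots$ so that, for $m\ge m_k$, the two events in (5) with $a=1\pm1/k$ hold together with probability at least $1-1/k$. Set $\eta_m=1/k$ for $m_k\le m<m_{k+1}$, and $\eta_m=1/2$ for $m<m_2$. Then $\eta_m\to0$, and (6) follows from the second inequality in (4). $\square$

## References

[1] Castaing, C. and Valadier, M. (1977). *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics, **580**. Springer, Berlin.

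[2] Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press, Princeton.

[3] Sun, W., Qiao, X. and Cheng, G. (2016). Stabilized nearest neighbor classifier and its statistical properties. *J. Amer. Statist. Assoc.*, **111**, 1254-1265.

[4] Sun, W., Wang, J. and Fang, Y. (2013). Consistent selection of tuning parameters via variable selection stability. *J. Mach. Learn. Res.*, **14**, 3419-3440.

[5] Wang, J. (2010). Consistent selection of the number of clusters via crossvalidation. *Biometrika*, **97**, 893-904.

[6] Wang, J. and Fang, Y. (2013). Analysis of presence-only data via semi-supervised learning approaches. *Comput. Statist. Data Anal.*, **59**, 134-143.

[7] Ward, G., Hastie, T., Barry, S., Elith, J. and Leathwick, J. (2009). Presence-only data and the EM algorithm. *Biometrics*, **65**, 554-563.

[8] Yang, Y. (2006). Comparing learning methods for classification. *Statist. Sinica*, **16**, 635-657.

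[9] Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.*, **35**, 2450-2473.
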